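# Beyond Just-in-Time: A Distribution-Free Rule for Expiring Status Updates over Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a reliable channel with cheap transmissions, expiring status updates should be sent just in time, whatever their lifetimes. Packet losses make the optimal schedule depend on the lifetime statistics. We ask: *how much is that knowledge worth?* Attempts succeed independently with probability $p$ and are acknowledged. Each attempt costs $c$, each slot without a valid sample costs $r$, and lifetimes are arbitrary but independent of the channel and the schedule. For $c\le pr$ we (i) give an explicit stationary randomized rule whose loss is, up to an additive constant, at most $5/4$ times that of a scheduler knowing every future lifetime, (ii) keep this factor when $p$ is unknown and lifetimes are bounded, at an extra loss of $O(\sqrt N)$ over $N$ slots, and (iii) exhibit, for every $0<p<1$, costs at which no stationary policy beats $5/4$ and costs at which no causal policy beats $(1+\sqrt2)/2\approx1.207$. For unrestricted costs we (iv) give a deterministic rule with factor $2$, the best constant that deterministic policies can guarantee across all parameters.

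## I. Introduction

A remote controller needs a sample that is still good enough to act on. The *Age of Information (AoI)* [2] measures only how old that sample is. Ahmed, Ghosh, Wang and Shroff [1] instead give each sample an *expiration time*, and reward the receiver for every slot in which it holds an unexpired one.

Their results separate two cases. Over a reliable channel with cheap transmissions, the *just-in-time (JIT)* policy is optimal: it waits for the receiver's sample to run out and then replaces it. This takes no model of future lifetimes. Over a lossy channel the sender must start early, and an early success is wasted if a much longer-lived sample arrives soon afterwards. For this case, [1] assumes i.i.d. lifetimes and either solves or learns a Markov decision process (MDP).

Lifetimes produced by a plant need not be i.i.d. In the Kalman-filter example of [1], a lifetime can fall by at most one per slot [1, Appendix A], which an i.i.d. sequence can do only if it takes at most two consecutive values. This raises a question: **does JIT have a lossy-channel counterpart, a single rule that is nearly optimal for every lifetime sequence?** The two obvious candidates do poorly. JIT itself can lose an unbounded factor as $c/r\to0$. Inserting the current lifetime into the constant-lifetime threshold of [1] has a worst-case factor of at least $2$ (Remark 3). We show that the right constant is $5/4$ for stationary rules with $c\le pr$.

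We compare with a scheduler that knows the future input, as in *prophet inequalities* [3] and *competitive analysis*. The classical problem of this kind is TCP acknowledgment, whose optimal ratios are $2$ for deterministic algorithms [4] and $e/(e-1)$ for randomized ones [5]. Tseng and Hsu [6] and Liu et al. [7] carried these methods to AoI plus transmission cost over adversarial ON/OFF channels. Hsu and Tseng [8] added adversarial aging and costs, and Saurav and Vaze [9] treated random arrivals. Online contract selection [10], [11] also asks for continual coverage of time, with uncertain prices and durations chosen by the buyer.

In all of these models the decision maker knows whether an action will take effect. Here every attempt may fail, so the sender must act before any staleness cost appears. No constant ratio is then possible against a benchmark that foresees the channel (Remark 4). Our benchmark foresees only the lifetimes. We know of no earlier competitive guarantee for this problem. Table I lists the closest results.

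**Table I.** Guarantees for staleness cost plus transmission cost.

| Work | Staleness cost | Outcome of an attempt known beforehand? | Guarantee |
|---|---|---|---|
| JIT [1] | Expiry | Yes | Optimal for cheap transmissions |
| MDP [1] | Expiry | No | Optimal causal policy for i.i.d. lifetimes |
| [6] | AoI | Yes | $e/(e-1)$, asymptotically in the cost |
| [7] | AoI | Yes | $3$ |
| **This paper** | Expiry, arbitrary lifetimes | No | $5/4$ for $c\le pr$, and $2$ for all costs |

**Section II** states the model and defines the risk on which our rules act. **Section III** gives the main rule, and **Section IV** the lower bounds. **Section V** removes the restriction on costs, and **Section VI** works an example.

### Main Contributions

**C1.** For $c\le pr$, a closed-form function of the two timers, the *quarter rule*, is $5/4$-competitive on every lifetime sequence. It reduces to JIT at $p=1$. The guarantee extends to any $c<r$ when lifetimes are long enough.

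**C2.** Under the same condition and with bounded lifetimes, estimating the single number $p$ preserves the factor $5/4$.

**C3.** For $0<p<1$ and $c\le pr$, the best ratio of a stationary policy lies between $5/4-p^2/4$ and $5/4$. It equals $5/4$ whenever $c=2r(1-p)^j$ for an integer $j$. At suitable costs, policies with unlimited memory cannot go below $1.207$, even when they know the law of the lifetimes.

**C4.** For all costs, a deterministic rule that also tracks the length of the current outage is $2$-competitive. No smaller constant holds for deterministic policies across all parameters.

## II. Expiring Samples Without a Lifetime Model

### A. System and Benchmark

*a) Samples and deadlines.* We keep the dynamics of [1] and drop the distributional assumption. In slot $n=0,1,\dots$ a sample arrives with an integer lifetime of at least $1$. The sender keeps its longest-lived sample, whose remaining lifetime is $T_{s,n}$. The sender's *deadline* is
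$$d_n=n+T_{s,n}.$$
Thus $(d_n)$ is an arbitrary nondecreasing integer sequence with $d_n>n$. It is fixed in advance. Random lifetimes that are independent of the channel and the schedule are covered by conditioning.

*b) Channel and receiver.* Let $p\in(0,1]$ and $q=1-p$, with $0^0=1$. Slots are *good* independently with probability $p$, and *bad* otherwise. An attempt ($a_n=1$) in a good slot is a *delivery*. The sender learns the outcomes of its own attempts and nothing else about the channel.

Let $e_n$ be the receiver's deadline at the start of slot $n$, with $e_0=0$. A delivery sets $e_{n+1}=d_n$, and otherwise $e_{n+1}=e_n$. Slot $n$ is an *outage* if $e_{n+1}\le n$. The receiver timer of [1] satisfies $(T_{r,n}-1)^+=(e_n-n)^+$.

*c) Loss and policies.* For $c,r>0$, the *loss* of a policy $\pi$ is
$$L_N(\pi)=\mathbb E\sum_{n<N}\bigl(c\,a_n+r\,\mathbf 1\{n\text{ is an outage}\}\bigr).$$
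This is $rN$ minus the expected reward of [1].

A *causal* policy uses $d_0,\dots,d_n$, its acknowledgments and private randomness. A *stationary* policy transmits with a probability $\pi(T_r,T_s)$ that depends only on the two timers. A *clairvoyant* policy is one that also knows the whole sequence $(d_n)$. We write $L_N^*$ for the least clairvoyant loss.

**Definition 1** (Competitiveness). A policy is *$R$-competitive* on a class of sequences if $\limsup_N\,(L_N(\pi)-R\,L_N^*)/N\le0$ for every sequence in the class.

**Assumption 1** (Affordable attempts). For all $n$, $\;c\le r(1-q^{T_{s,n}})$.

If $c\le pr$, every sequence satisfies Assumption 1. At $p=1$ it reads $c\le r$, which corresponds to the cost condition for JIT in [1].

### B. The Risk of Waiting

Under any policy, the expected cost of the attempts is $c/p$ times the expected number of deliveries. We therefore measure loss in units of $c/p$. A delivery then costs $1$, and an outage slot costs
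$$\beta=pr/c.$$

**Definition 2** (Risk). When the receiver's deadline is $e$, the *risk* in slot $n$ is
$$h_n=\beta\sum_{u=e}^{d_n-1}q^{(u-n)^+}=\beta(n-e)^++\frac rc\bigl(q^{(e-n)^+}-q^{T_{s,n}}\bigr).\tag{1}$$

Suppose nothing is delivered in slot $n$ and the sender then tries in every slot until it succeeds. Its expected outage cost on the slots $[e,d_n)$ is $h_n$. Future lifetimes do not enter, because any later delivery covers the remainder of these slots.

Charging a decision with costs that it makes unavoidable is in the spirit of the marginal cost accounting of Levi, Pál, Roundy and Shmoys [12].

## III. The Quarter Rule

When $T_r\ge2$, the risk is $h=\frac rc(q^{T_r-1}-q^{T_s})$. The *quarter rule* transmits with probability
$$\pi^{\rm Q}(T_r,T_s)=\begin{cases}1,&T_r\le1,\\[2pt]0,&T_r\ge2,\ h\le\frac14,\\[2pt]\min\Bigl\{1,\ \frac1p\bigl(1-\frac1{4h}\bigr)\Bigr\},&T_r\ge2,\ h>\frac14.\end{cases}\tag{2}$$
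In the last case it uses the smallest probability that brings $(1-p\pi^{\rm Q})h$ down to $1/4$, if there is one. It randomizes in at most one slot between deliveries. At $p=1$ it is JIT.

**Theorem 1** (Guarantee for the quarter rule). *Under Assumption 1, for every $N$,*
$$L_N(\pi^{\rm Q})\le\frac54\Bigl(L_N^*+\frac{c+rq}{p}\Bigr).$$

*Proof.* In Appendix A. ∎

**Remark 1** (Why one quarter). Suppose our sender starts retrying when its expected outage cost is $m$, so that it pays $1+m$ per delivery. A rival waits $i$ more slots for a better sample. With $z=q^i$, the wait saves the rival a delivery with probability at most $1-z$, and raises its outage cost to $m/z$. The rival thus pays at least $z+m/z\ge2\sqrt m$. The smallest $m$ for which this bound reaches $1$ is $1/4$.

**Remark 2** (Consequence for the MDP). In the i.i.d. model of [1] with $c\le pr$, let $\rho^*$ be the optimal average reward. For every lifetime distribution, the quarter rule earns at least $\rho^*-\frac14(r-\rho^*)$, with no training.

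### A. Unknown Success Probability

Rule (2) uses $p$. To remove this dependence, call the slots after one delivery, up to and including the next, a *cycle*. In cycle $k=1,2,\dots$, let $\hat\pi$ apply (2) with $p$ replaced throughout by
$$\hat p_k=\frac{1+\#\{\text{earlier cycles whose first attempt succeeded}\}}{k}.$$

**Theorem 2** (Learning only the channel). *Suppose Assumption 1 holds and all lifetimes are at most $K$. Then for every $N\ge1$,*
$$L_N(\hat\pi)\le\tfrac54L_N^*+C\sqrt N,$$
*where $C$ depends only on $p,c,r,K$.*

*Proof.* In Appendix B. ∎

Like the Q-learning scheme of [1], this policy is told neither $p$ nor the lifetime law. It aims at a factor of $5/4$ rather than at optimality, and in return needs no stationarity of the lifetimes.

## IV. Limits of Distribution-Free Scheduling

Throughout this section, $0<p<1$ and $c<r$. Fix an integer $j\ge1$ and put
$$w=rq^j/c.$$
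This is the expected outage cost of a sender whose attempts begin $j-1$ slots before the receiver's deadline. The hard sequences offer a long-lived sample well before that slot. In that slot they may offer a much longer-lived one. A policy that delivers early may then have to deliver twice, while a policy that waits pays $w$.

For a stationary policy, define
$$\zeta(\ell,H)=\prod_{x=j}^{H}\bigl(1-p\,\pi(x+1,x+\ell)\bigr),\qquad \zeta=\lim_{G\to\infty}\ \inf_{\ell,H\ge G}\zeta(\ell,H).$$
Here $\zeta(\ell,H)$ is the probability of no early delivery when an extension of $\ell$ slots is offered $H$ slots before the deadline.

**Lemma 1.** *If a stationary policy is $R$-competitive on the eventually periodic lifetime sequences that satisfy Assumption 1, then*
$$R\ge(1+w\zeta)\max\Bigl\{1,\ \frac{2-\zeta}{1+w}\Bigr\}.$$

*Proof.* In Appendix C. ∎

**Theorem 3** (Lower bounds).

*(i) If $w\le1/2$, no stationary policy is $R$-competitive with $R<1+w(1-w)$, even on the eventually periodic lifetime sequences that satisfy Assumption 1.*

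*(ii) If $w\le1$, then for each $\varepsilon>0$ there is a random bounded lifetime sequence satisfying Assumption 1 on which every causal policy, even one that knows its law, has*
$$\liminf_N\frac{\mathbb E L_N(\pi)}{\mathbb E L_N^*}\ge\frac{1+w}{1+w^2}-\varepsilon.$$

*Proof.* In Appendix C. ∎

By Fatou's lemma, (ii) also bounds the ratio in Definition 1. Its largest value is $(1+\sqrt2)/2$, attained at $c=(1+\sqrt2)rq^j$.

**Corollary 1** (Sharpness of $5/4$). *Let $0<p<1$ and $c\le pr$. Let $R_{\rm st}$ be the infimum of the ratios that stationary policies achieve on all lifetime sequences. Then*
$$\frac54-\frac{p^2}4\le R_{\rm st}\le\frac54,$$
*and $R_{\rm st}=5/4$ whenever $c=2rq^j$ for an integer $j$.*

*Proof.* Since $r/c>1$, some $j\ge1$ gives $q/2<w\le1/2$. Then $w(1-w)=\frac14-(\frac12-w)^2\ge\frac14-\frac{p^2}{4}$. If $c=2rq^j$, then $w=1/2$. Apply Theorems 1 and 3(i). ∎

The worst value of $R_{\rm st}$ over $c\le pr$ is therefore exactly $5/4$ at every loss rate in $(0,1)$, however small.

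**Remark 3** (Two natural rules). JIT has $\zeta=1$ for $j=1$, so its ratio is at least $1+rq/c$. A rule that transmits iff $T_r\le\theta(T_s)$, where $\theta(T_s)\to\infty$, has $\zeta=0$ for every $j$. Letting $j\to\infty$ in Lemma 1 shows that its ratio is at least $2$. This includes the constant-lifetime threshold of [1, Theorem 4] evaluated at the current $T_s$.

**Remark 4** (Foreseeing the channel). By [1, Theorem 4], when all lifetimes equal $K$ and $c\le pr$, the least average loss is the minimum over $0\le\theta\le K$ of
$$\frac{c+rq^\theta}{p(K-\theta)+1},\tag{3}$$
which is the loss of transmitting iff $T_r\le\theta$. Take $c=Krq^K$ with $K$ large. Separating the cases $q^{-(K-\theta)}\le K^2$ and $q^{-(K-\theta)}>K^2$ shows that the minimum is $\Omega(c/\log K)$.

A sender that knows the channel can cover all but a fraction $q^K$ of the slots. In a minimal cover no slot is covered three times, so its average loss is at most $2c/K+rq^K=3c/K$. Foreseeing the channel is thus worth an unbounded factor, while foreseeing the lifetimes is worth at most $5/4$.

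## V. Arbitrary Transmission Costs

Without Assumption 1 it can be best to endure an outage. The *break-even rule* $\pi^{\rm B}$ transmits iff $h_n\ge1$. Through the first term of (1), it also depends on how long the current outage has lasted. It adapts the acknowledgment rule of [4] by adding anticipated outage to the outage already suffered.

**Theorem 4** (All costs).

*(i) For all $p\in(0,1]$, all $c,r>0$, every lifetime sequence and every $N$,*
$$L_N(\pi^{\rm B})\le2\Bigl(L_N^*+\frac{c+rq}p\Bigr).$$

*(ii) If $p=1$ and $c\ge r$, no deterministic causal policy is $R$-competitive on all sequences with $R<2c/(c+r)$.*

*Proof.* In Appendix D. ∎

Letting $c/r\to\infty$ shows that $2$ is the best deterministic constant valid for all parameters.

## VI. Numerical Illustration

Take $p=1/2$, $r=1$ and constant lifetime $K=20$. At $c=1/2$, $1/8$ and $1/32$, the quarter rule is the threshold rule with $\theta=3$, $5$ and $7$, except that its probability at $T_r=\theta$ falls short of one by less than $10^{-4}$. Table II evaluates (3) at these thresholds.

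**Table II.** Average loss, with the ratio to the optimum in parentheses.

| $c$ | Optimum | Quarter rule | JIT |
|---|---|---|---|
| $1/2$ | 0.0625 | 0.0658 (1.05) | 0.0952 (1.52) |
| $1/8$ | 0.0176 | 0.0184 (1.05) | 0.0595 (3.39) |
| $1/32$ | 0.00502 | 0.00521 (1.04) | 0.0506 (10.07) |

All three costs have the form $2rq^j$. By Corollary 1, no stationary policy has a better worst-case ratio than the quarter rule at any of them.

## VII. Conclusion

When $c\le pr$, a sender of expiring samples can ignore the lifetime statistics and stay within a factor $5/4$ of a scheduler that knows all future lifetimes. For every lossy channel, this is the best constant for stationary policies over that range of costs. For unrestricted parameters, the best deterministic constant is $2$.

Two gaps remain. For policies with memory and $c\le pr$, we have only placed the worst-case constant between $(1+\sqrt2)/2$ and $5/4$. For unrestricted costs, we have not determined how much randomization improves on $2$.

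## References

[1] Y. Ahmed, A. Ghosh, C.-C. Wang, and N. B. Shroff, "Beyond freshness and semantics: A coupon-collector framework for effective status updates," arXiv:2603.26998, 2026.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] U. Krengel and L. Sucheston, "Semiamarts and finite values," *Bull. Amer. Math. Soc.*, vol. 83, 1977.

[4] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *J. ACM*, vol. 48, 2001.

[5] A. R. Karlin, C. Kenyon, and D. Randall, "Dynamic TCP acknowledgment and other stories about $e/(e-1)$," *Algorithmica*, vol. 36, 2003.

[6] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," in *Proc. IEEE ISIT*, 2019.

[7] Z. Liu, K. Zhang, B. Li, Y. Sun, Y. T. Hou, and B. Ji, "Learning-augmented online minimization of age of information and transmission costs," arXiv:2403.02573, 2024.

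[8] Y.-P. Hsu and Y.-H. Tseng, "Timely information updating for mobile devices without and with ML advice," arXiv:2512.17381, 2025.

[9] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," arXiv:2104.10905, 2021.

[10] Y. Disser et al., "Hiring secretaries over time: The benefit of concurrent employment," *Math. Oper. Res.*, vol. 45, 2020.

[11] Q. Chi and S. Perez-Salazar, "Online contract selection for continual coverage," arXiv:2605.16601, 2026.

[12] R. Levi, M. Pál, R. O. Roundy, and D. B. Shmoys, "Approximation algorithms for stochastic inventory control models," *Math. Oper. Res.*, vol. 32, 2007.

[13] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. IEEE FOCS*, 1977.

## Appendix A: Proof of Theorem 1

We run our policy and an optimal clairvoyant policy on the same channel realization, and compare them over each cycle of our policy. Steps 1–4 set up the comparison and are reused in Appendices B and D. Step 5 treats the quarter rule. All intervals are sets of integers.

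**Step 1: Removing the horizon.**

Replace $d_n$ by $\infty$ for $n\ge N$, with $q^\infty=0$. A policy stops once its receiver has deadline $\infty$. This changes neither $L_N(\pi)$ for a causal $\pi$ nor $L_N^*$, and it preserves Assumption 1.

Let $L_\infty$ denote total loss. Then $L_N(\pi)\le L_\infty(\pi)$. Following an optimal $N$-slot policy and then transmitting until delivery gives
$$L_\infty^*\le L_N^*+(c+rq)/p.$$
It therefore suffices to compare $L_\infty(\pi)$ with $L_\infty^*$.

**Step 2: Choosing the benchmark.**

**Lemma 2.** *Some deterministic policy $\pi^\circ$ attains $L_\infty^*$ and transmits from slot $N$ until delivery. Under Assumption 1, it can be chosen to transmit whenever its receiver has $e_n\le n$.*

*Proof.* From slot $N$ on, any policy of finite loss must deliver once, and transmitting in every slot does so earliest. Backward induction from $N$ then gives a deterministic optimal policy.

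Let $V_{n+1}(e)$ be the optimal loss from slot $n+1$ with receiver deadline $e$, and let $e\le n<N$. A sender starting from deadline $d_n$ can copy the actions of the optimal sender starting from $e$. The copy has no additional outages. It avoids an outage of the original at $u\in(n,d_n)$ whenever all slots in $(n,u]$ are bad. Hence
$$V_{n+1}(e)-V_{n+1}(d_n)\ge r\sum_{u=n+1}^{d_n-1}q^{u-n}.$$
A delivery also saves slot $n$ itself. Transmitting thus gains at least
$$pr\sum_{u=n}^{d_n-1}q^{u-n}-c=r(1-q^{T_{s,n}})-c\ge0.$$
Break ties in favor of transmitting. ∎

**Step 3: Cycles, blocks and cores.**

Let $\tau<\tau'$ be consecutive delivery slots of our policy $\pi$, starting from $\tau=-1$ with $d_{-1}=0$. Put $e=d_\tau<\infty$. Suppose that in the cycle $(\tau,\tau']$ the policy has the following form.

> (∗) For some $\sigma>\tau$ determined by $\tau$ and $(d_n)$, the policy is silent before $\sigma$, transmits with some probability in slot $\sigma$, and transmits in every later slot until it delivers.

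The cycle's *block* is $[e,d_{\tau'})$, and its *core* is $\mathcal C=[e,d_\sigma)$. Since $\tau'\ge\sigma$, the core lies in the block. The blocks partition the slots, and there are at most $N+1$ of them. Define
$$\begin{aligned}\Lambda&=1+\beta\,\#\{\text{outages of }\pi\text{ in the block}\},\\ \Lambda^\circ&=\mathbf 1\{\pi^\circ\text{ delivers in }(\tau,\tau']\}+\beta\,\#\{\text{outages of }\pi^\circ\text{ in the block}\}.\end{aligned}$$
Summing over cycles,
$$\tfrac pcL_\infty(\pi)=\mathbb E\sum\Lambda,\qquad \tfrac pcL^*_\infty\ge\mathbb E\sum\Lambda^\circ.\tag{4}$$

Condition on all channel states and coin tosses before slot $\sigma$. Let $Y$ and $X$ be the conditional expectations of $\Lambda$ and $\Lambda^\circ$, respectively, when only outages in the core are counted.

**Lemma 3.** *If $R\ge1$ and $Y\le RX$, then $\Lambda-R\Lambda^\circ$ has nonpositive conditional expectation.*

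*Proof.* A slot $u$ of the block is an outage of $\pi$ iff $u<\tau'$. Suppose such a slot lies outside the core, so that $u\ge d_\sigma$. By (∗), all slots in $(\sigma,u]$ are bad. The deadline of $\pi^\circ$ after slot $u$ is then at most $d_\sigma\le u$, so $u$ is also an outage of $\pi^\circ$. Thus the slots outside the core contribute no more to $\Lambda$ than to $\Lambda^\circ$. ∎

By (4) and Step 1, it remains to verify (∗) and $Y\le\frac54X$ in every cycle.

**Step 4: The newest slots of the core.**

Compute all risks with the deadline $e=d_\tau$, so that $h_\tau=0$. The slots in $[d_{\sigma-1},d_\sigma)$ cannot be covered by any delivery before $\sigma$. Their risk is
$$\nu=\beta\sum_{d_{\sigma-1}\le u<d_\sigma}q^{u-\sigma}.$$
Splitting the core at $d_{\sigma-1}\ge\sigma$ gives
$$\beta\sum_{u\in\mathcal C}q^{(u-\sigma+1)^+}=h_{\sigma-1}+q\nu,\qquad h_\sigma\ge h_{\sigma-1}+\nu.\tag{5}$$
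Each $u\in[d_{\sigma-1},d_\sigma)$ is an outage of $\pi^\circ$ if all slots in $[\sigma,u]$ are bad. Consequently,
$$X\ge1+q\nu\quad\text{if }\pi^\circ\text{ has delivered in }(\tau,\sigma).\tag{6}$$

**Step 5: The quarter rule.**

Let $\sigma$ be the first slot after $\tau$ with $h_\sigma>1/4$. Assumption 1 gives $h_e\ge1$, so $\sigma\le e$ and the rule is silent before $\sigma$. If $\sigma<e$, then $q>0$, since otherwise $h_\sigma=0$. For $\sigma<n<e$, (1) gives $h_n\ge h_{n-1}/q>1/(4q)$, so the rule transmits with probability one. It also does so for $n\ge e$. This proves (∗).

Write $h=h_\sigma=\beta\sum_{u\in\mathcal C}q^{u-\sigma}$, and let $y$ be the probability that the rule does not deliver in slot $\sigma$. By (2),
$$y=\max\{q,\tfrac1{4h}\}\ \text{ if }\sigma<e,\qquad y=q\ \text{ if }\sigma=e.$$
A core slot $u$ is an outage with probability $yq^{u-\sigma}$. With $\delta=(qh-\frac14)^+$, we obtain
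$$Y=1+yh\le\tfrac54+\delta.$$
We now show that $X\ge1+\delta$, which implies $Y\le\frac54X$.

Suppose first that $\pi^\circ$ has delivered in $(\tau,\sigma)$. By (5), $qh=h_{\sigma-1}+q\nu\le\frac14+q\nu$. Hence $\delta\le q\nu$, and (6) gives the claim.

Otherwise, $\pi^\circ$ enters slot $\sigma$ with a deadline of at most $e$. Until it next delivers it observes only failures, so it follows a fixed schedule. Let $I$ be the set of slots $n\ge\sigma$ in which that schedule is silent, and let $i=|I|$. By Lemma 2, $I\subseteq[\sigma,e)$. We use two facts.

- The schedule has $u-\sigma+1-i$ attempts in $[\sigma,u]$ for each $u\in\mathcal C$. If they all fail, $u$ is an outage. So the expected outage cost of $\pi^\circ$ on the core is at least $hq^{1-i}$.
- Slot $\tau'$ is good. If $\tau'\notin I$, then $\pi^\circ$ delivers in $[\sigma,\tau']$, and hence within the cycle.

We also use the inequality
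$$z+\frac az\ge1+\Bigl(a-\frac14\Bigr)\qquad\Bigl(0<z\le1,\ a\ge\frac14\Bigr),\tag{7}$$
which follows from $z+1/(4z)\ge1$.

*Case (a): $\sigma\in I$.* Then $\sigma<e$, so $yh=\frac14+\delta$. With probability $z=yq^{i-1}$, the rule does not deliver in slot $\sigma$ and all other slots of $I$ are bad. On this event $\tau'\notin I$. By (7),
$$X\ge z+hq^{1-i}=z+\frac{yh}z\ge1+\delta.$$

*Case (b): $\sigma\notin I$.* Put $z=q^i$. This is positive, since $q=0$ forces $\sigma=e$ and $i=0$. With probability $p$, the policy $\pi^\circ$ delivers in slot $\sigma$. With probability $qz$, slot $\sigma$ and all slots of $I$ are bad, and then $\tau'\notin I$. These events are disjoint, so by (7),
$$X\ge p+q\Bigl(z+\frac hz\Bigr)\ge1+q\Bigl(h-\frac14\Bigr)\ge1+\delta.$$

Thus $Y\le\frac54X$ in every cycle, which proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Use Steps 1 and 2 of Appendix A, and define cycles, blocks, $\Lambda$ and $\Lambda^\circ$ from the deliveries of $\hat\pi$. Relation (4) still holds.

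Condition on the history up to the start of cycle $k$. Suppose this one cycle were run with the true $p$. Steps 3–5 would then show that $\Lambda-\frac54\Lambda^\circ$ has nonpositive conditional expectation, because they use nothing about earlier cycles. Couple this hypothetical cycle with the actual one, using the same channel and the same uniform random numbers for the coin tosses.

Both rules transmit in every slot from $e$ on, so they can disagree only in the fewer than $K$ slots of $(\tau,e)$. In each of the finitely many states with $T_r\le K$ and $T_s\in\{1,\dots,K,\infty\}$, the probability (2) is a Lipschitz function of the assumed success probability on $[p/2,1]$. Outside that interval, $|\hat p_k-p|\ge p/2$. Hence the event $D$ that one of these uniform numbers separates the two rules has probability at most $C_1|\hat p_k-p|$. Here and below, constants depend only on $p,c,r,K$. Off $D$, the two cycles coincide.

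Let $\gamma$ be the first good slot from $e$ on. It is independent of $D$, and $\mathbb E(\gamma-e)=q/p$. In either version of the cycle, $\tau'\le\gamma$. If $\tau'<N$, the block lies in $[e,\gamma+K)$. If $\tau'\ge N$, both our policy and $\pi^\circ$ have deadline $\infty$ after slot $\tau'$. In both cases $\Lambda$ and $\Lambda^\circ$ are at most $1+\beta(\gamma-e+K)$.

The conditional expectation of $\Lambda-\frac54\Lambda^\circ$ in the actual cycle is therefore at most $C_2|\hat p_k-p|$.

The outcomes of the first attempts of successive cycles are independent Bernoulli$(p)$ variables. Extend them by independent copies after the last cycle. Then $\mathbb E|\hat p_k-p|\le2/\sqrt k$. Summing over $k\le N+1$ and applying (4) and Step 1 proves the theorem. ∎

## Appendix C: Proofs of Lemma 1 and Theorem 3

Losses are in units of $c/p$, and $o(1)$ refers to $G\to\infty$.

**Step 1: The sequences.**

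Take an integer $G>j$ with $c\le r(1-q^G)$, and integers $H,\ell,\ell'\ge G$. Start with $d_n=2H$ for $n<H$, and continue in *stages*. A stage raises the sender's deadline from its current value $e$ to a value $e^+$, in one of two ways.

- In a *plain* stage, the deadline rises to $e^+=e+\ell$ in slot $e-H$. We require $\ell\ge H+G$.
- In a *jump* stage, it rises to $e+\ell$ in slot $e-H$, and to $e^+=e+\ell+\ell'$ in slot $e-j+1$. We require $\ell'\ge H+G$.

The lifetimes $T_{s,n}$ are bounded and exceed $G$, so Assumption 1 holds.

Let $S$ be the number of deliveries in the stage's *window* $[e-H,e^+-H)$, plus $\beta$ times the number of outages in $[e,e^+)$. Apart from an initial segment, each delivery and each outage is counted in exactly one stage.

**Step 2: The clairvoyant loss.**

Consider the policy that transmits from the slot in which $e^+$ appears until its receiver's deadline is at least $e^+$. It needs at most one delivery per stage. If $e^+$ appears in slot $t$, then $u\in[e,e^+)$ is an outage with probability at most $q^{u-t+1}$. Summing over $u$, the expected loss is at most $1+\frac rcq^{H+1}=1+o(1)$ per plain stage, and at most $1+w$ per jump stage.

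**Step 3: The loss of a causal policy.**

Let $F$ be the event that the receiver does not hold $e^+$ when the window closes. On $F$, the last $G$ slots of the window are outages counted in $S$. Hence
$$\mathbf 1_F\le S/(\beta G).\tag{8}$$

Let $A$ be the event of a delivery in $[e-H,e-j]$. In a jump stage, let $B$ be the event of a delivery in $(e-j,\,e+\ell-j]$. The number of deliveries in the window plus $\mathbf 1_F$ is at least $1$ in a plain stage, and at least $1+\mathbf 1_A$ in a jump stage.

On $A^c$, a slot $u\in[e,e+G)$ is an outage if all slots in $(e-j,u]$ are bad. These slots have conditional expected cost at least
$$\beta\sum_{k=0}^{G-1}q^{j+k}=w(1-q^G)=:\tilde w.$$
In a jump stage, the same holds on $B^c$ for the slots $[e+\ell,e+\ell+G)$. Conditionally on the stage type and the history before the window, we conclude that
$$\mathbb E[S+\mathbf 1_F]\ge\begin{cases}1+\tilde w\,\mathbb P(A^c)&\text{(plain)},\\[2pt]1+\tilde w\,\mathbb P(A^c)+\mathbb P(A)+\tilde w\,\mathbb P(A\cap B^c)&\text{(jump)}.\end{cases}\tag{9}$$

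**Step 4: Stationary policies.**

Repeat one stage forever. If $F$ did not occur in the previous stage, the window opens with receiver deadline $e$. Reading off the timer values gives
$$\mathbb P(A^c)=\zeta(\ell,H),\qquad \mathbb P(B^c\mid A)=\zeta(\ell',\ell+j-1).$$
Let $\Phi\le2+2w$ be the resulting right side of (9). For stage $k\ge2$,
$$\mathbb ES_k+\mathbb P(F_k)\ge\bigl(1-\mathbb P(F_{k-1})\bigr)\Phi.$$
Average over $k$ and apply (8). The lower limit of the loss per stage is at least
$$\frac{\Phi}{1+(1+\Phi)/(\beta G)}=\Phi-o(1).$$

For plain stages, take $H=G$ and $\ell=2G$. Then $\Phi\ge1+w\zeta-o(1)$, and Step 2 gives $R\ge1+w\zeta$.

For jump stages, choose $\ell,H\ge G$ with $\zeta(\ell,H)=\zeta+o(1)$, and take $\ell'=H+G$. Since $\zeta(\ell',\ell+j-1)\ge\zeta-o(1)$,
$$\Phi\ge1+w\zeta+(1-\zeta)(1+w\zeta)-o(1)=(2-\zeta)(1+w\zeta)-o(1).$$
Step 2 gives $R\ge(2-\zeta)(1+w\zeta)/(1+w)$. This proves Lemma 1.

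Now let $w\le1/2$. If $\zeta\ge1-w$, the first bound is at least $1+w(1-w)$. On $0\le\zeta\le1-w$, the second bound is concave in $\zeta$, with endpoint values $2/(1+w)\ge4/3$ and $1+w(1-w)$. This proves Theorem 3(i).

**Step 5: All causal policies.**

We use a random input, as in Yao's method [13]. Take $H=G$ and $\ell=\ell'=2G$. Make each stage, independently, a jump stage with probability $w$ and a plain stage otherwise.

The type is first revealed in slot $e-j+1$. Given the history before the window, it is therefore independent of $A$. By (9),
$$\mathbb E[S+\mathbf 1_F]\ge1+\tilde w\,\mathbb P(A^c)+w\,\mathbb P(A)\ge1+\tilde w.$$
By (8), each stage has conditional expected loss at least $1+w-o(1)$, uniformly over policies. By Step 2, the clairvoyant pays at most $1+w^2+o(1)$ per stage in expectation.

Whether a window opens before slot $N$ depends only on the earlier stage types. Both bounds can thus be summed over the stages whose windows open before $N$. Their expected number grows linearly in $N$, and the boundary terms are bounded for fixed $G$. Taking $N\to\infty$ and then $G$ large proves Theorem 3(ii). ∎

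## Appendix D: Proof of Theorem 4

**(i) Upper bound.**

We use Steps 1–4 of Appendix A, without the second assertion of Lemma 2. Within a cycle, $h_n$ is nondecreasing and grows without bound. So (∗) holds with $\sigma$ the first slot in which $h_\sigma\ge1$, and the rule transmits in that slot. By (5),
$$Y=1+h_{\sigma-1}+q\nu,\qquad h_{\sigma-1}<1.$$

If $\pi^\circ$ has delivered in $(\tau,\sigma)$, then (6) gives $Y\le2X$.

Otherwise, if it makes no delivery in slot $\sigma$ either, each $u\in\mathcal C$ is an outage for it with probability at least $q^{(u-\sigma)^+}$. Its expected outage cost on the core is then at least $h_\sigma$. Thus $X\ge h_\sigma$ if it is silent in slot $\sigma$, and $X\ge p+qh_\sigma$ if it transmits. As $h_\sigma\ge1$, the latter bound holds in both cases. Using $h_\sigma\ge1$ once and (5) once,
$$2X\ge2p+q+q(h_{\sigma-1}+\nu)=1+p+qh_{\sigma-1}+q\nu\ge Y.$$
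Lemma 3 with $R=2$, together with (4) and Step 1, proves (i).

**(ii) Lower bound.**

We average two alternating offline schedules, a standard device in lower bounds for TCP acknowledgment. Fix an integer $M\ge2(c/r)^2$. Let $d_n$ be the least multiple of $M$ exceeding $\max\{e_n,n\}$, where $e_n$ is the receiver deadline under the given policy $\pi$. Since $\pi$ is deterministic and $p=1$, this defines a fixed sequence. Each delivery covers at most $M$ new slots, so $L_N(\pi)\ge cN/M$.

If $\pi$ delivers only finitely often, it eventually loses $r$ per slot. Delivering at the multiples of $M$ loses $c/M\le r/2$ per slot, so the ratio is at least $2$.

Otherwise, consider a cycle $(\tau,\tau']$ with $e=d_\tau$. In these slots $\pi$ loses $c+rb$, where $b=(\tau'-e)^+$. Two offline schedules take the following roles, swapping them after every cycle.

- The first delivers in slot $\tau+1$ and at each multiple of $M$ in $(e,\tau']$. It has no outage, pays at most $c(1+b/M)$, and ends the cycle with deadline $d_{\tau'}$.
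- The second starts the cycle with deadline $e$ and stays silent. It pays at most $r(b+1)$.

Because $c/M\le r^2/c$, together they pay at most $(1+r/c)(c+rb)$. Hence $2L_N^*\le(1+r/c)L_N(\pi)$ at the end of every cycle. Since $L_N(\pi)$ grows linearly in $N$, the policy is not $R$-competitive for any $R<2c/(c+r)$. ∎
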